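\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Fro}{\mathrm{Fro}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sharp Entrywise Stability Bounds for Unconstrained\\Multi-class Volume Regularization on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\emph{Multi-class approximate volume regularization} (MAVR) couples $c$ labels and $n$ data through a Kronecker product $P\otimes Q$. Its unconstrained version never amplifies a change of the labels in the Frobenius norm, but predictions are read from single entries. We determine, up to constant factors, its worst-case amplification in the \emph{entrywise maximum norm}, when $Q$ is an unnormalized graph Laplacian and the condition number of $P$ is at most a given $\kappa\ge200$. For diagonally dominant $P$ and $n\ge c\ge2$, the answer is $(\log c)^{3/4}(\log\min\{c,\kappa\})^{1/4}$. It does not depend on $n$, yet it is unbounded even for well-conditioned $P$. For arbitrary positive-definite $P$, $c\ge3$ and $n\ge200$, the answer is $\sqrt{c\min\{c,\log n,\log\kappa\}}$. The lower bounds come from explicit trees and stars. The first upper bound rests on the inequality $\int_0^\infty t\|p_t''\|_1\dd t\le28(1+\log N)$, which we prove for the heat kernel $p_t$ of every weighted graph with $N$ vertices.
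\end{abstract}

\section{Introduction}

The \emph{large volume principle} of \citet{vapnik82} became a practical transductive method when \citet{elyaniv08} replaced the volume with a quadratic form. \citet{niu14} carried this idea over to multi-class, multi-label and serendipitous learning. Their method, \emph{multi-class approximate volume regularization} (MAVR), turns an $n\times c$ label matrix $Y$ into a soft response matrix $H$, using a matrix $Q$ on the data and a matrix $P$ on the labels. They proved that it is stable. In particular, unconstrained MAVR satisfies $\|H-H'\|_\Fro\le\|Y-Y'\|_\Fro$.

Ordinary label propagation has a further guarantee, the \emph{maximum principle} \citep{zhu03}. Each response is an average of labels, so if no label moves by more than $\epsilon$, then no response does. This is the natural guarantee for an individual prediction, and it does not follow from a Frobenius bound. The latter allows small errors in all $nc$ positions to accumulate into an error of $\epsilon\sqrt{nc}$ in one position.

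In this paper, we ask how far the stability theorem of \citet{niu14} can be improved towards a maximum principle. Let $K$ be the largest factor by which unconstrained MAVR amplifies an entrywise perturbation. Let $Q$ range over unnormalized graph Laplacians, and let the condition number of $P$ be at most $\kappa$, where $\kappa\ge200$. The worst case of $K$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Matrix $P$ & Range & Worst-case $K$\\
\hline
Diagonal (classical) & all $n,c$ & $1$\\
Diagonally dominant & $n\ge c\ge2$ & $\Theta\big((\log c)^{3/4}(\log\min\{c,\kappa\})^{1/4}\big)$\\
Positive definite & $n\ge200$, $c\ge3$ & $\Theta\big(\sqrt{c\min\{c,\log n,\log\kappa\}}\big)$\\
\hline
\end{tabular}
\end{center}
The middle row is our main result. It covers every $P$ that is the Laplacian of a label graph plus a positive diagonal matrix. It improves $\sqrt{nc}$ to $O(\log c)$ whatever the edge weights of the two graphs are, and it shows that no constant bound is possible, even at a fixed condition number.

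Several earlier lines of work are related. \citet{cortes09} bounded the effect of exchanging one labeled point on each response of a scalar transductive method, whereas we perturb all labels of a coupled method at once. That coupling can destroy the maximum principle is well known for elliptic systems \citep{kresin12}. On a product of two circles, our operator is a smoothed hyperbolic cross projection, and logarithmic norms are classical for such projections \citep{dung18}. Semigroup theory gives dimension-free $\ell_p$ bounds for $1<p<\infty$ \citep{stein70,pruss90,carbonaro17}, but we know of no earlier sharp bound at $p=\infty$ for general graphs. Closest to the last row of the table are the path length bounds of \citet{gupta21} for quadratic gradient flows. They yield its upper bound without the term $\log n$. Our main result requires the $\ell_1$ length of such a flow, which turns out to be exponentially smaller under diagonal dominance than in general.

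Section~2 reviews the binary case, and Section~3 defines entrywise stability for MAVR. Section~4 states the theorems, with consequences for label noise and for constrained MAVR. Section~5 constructs the extremal examples. The proofs are completed in the appendix.

\section{Binary Entrywise Stability}

We first collect the facts about a single label that will be used later. Throughout, logarithms are natural unless a base is shown, $e_i$ is a standard basis vector, and $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Let $W$ be a symmetric nonnegative similarity matrix on $N$ vertices, and let $D$ be its degree matrix. By a \emph{graph Laplacian} we mean $L=D-W$. Its bilinear form is
\[ \cE(f,g):=f^\top Lg=\sum_{i<j}W_{ij}(f_i-f_j)(g_i-g_j). \]
The matrix $e^{-tL}$ is symmetric and stochastic. It describes the random walk that jumps from $i$ to $j$ at rate $W_{ij}$. Fix a vertex $o$ and define the probability vectors
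\begin{equation}\label{eq:pu}
p_t:=e^{-tL}e_o,\qquad u(\mu):=(I+\mu L)^{-1}e_o=\frac1\mu\int_0^\infty e^{-t/\mu}p_t\dd t.
\end{equation}
We call $p_t$ the \emph{heat kernel}. The minimizer of $\|y-h\|_2^2+\mu h^\top Lh$ has $h_o=u(\mu)^\top y$. This is an average of the labels, which proves the maximum principle.

Both vectors in \eqref{eq:pu} vanish outside the component of $o$, so suppose that the graph is connected. Put
\[ \psi_j(\mu):=u_j(\mu)/u_o(\mu),\qquad \Psi(\mu):=\sum_j\psi_j(\mu)=1/u_o(\mu). \]
Then $\psi_o=1$, and $\psi_j+\mu(L\psi)_j=0$ for $j\ne o$. These are the first-step equations for $\bE e^{-T/\mu}$, where $T$ is the time that the walk takes to reach $o$ from $j$. Hence, for $j\neq o$, $\psi_j$ increases strictly from $0$ to $1$ as $\mu$ runs over $(0,\infty)$, and $\Psi$ increases from $1$ to $N$. Differentiating the resolvent gives $\mu u_o'=\|u\|_2^2-u_o$, that is,
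\begin{equation}\label{eq:Psi}
\mu\Psi'(\mu)=\sum_j\psi_j(1-\psi_j)\le\Psi(\mu).
\end{equation}

\section{Multi-class Entrywise Stability}

In this section, we recall MAVR and define the quantity to be analyzed.

\subsection{Problem settings}

There are $n$ data and $c$ labels, and the observed labels form a matrix $Y\in\bR^{n\times c}$. In the \emph{multi-label} setting, its entries lie in $\{-1,0,1\}$, with $0$ marking an unobserved position. In the \emph{multi-class} setting, each row is zero or a standard basis vector. The \emph{serendipitous} setting is the multi-class setting in which some column is zero.

Let $Q\in\bR^{n\times n}$ be a graph Laplacian, let $P\in\bR^{c\times c}$ be symmetric and positive definite, and let $\gamma>0$. Unconstrained MAVR minimizes $\|Y-H\|_\Fro^2+\gamma\tr(H^\top QHP)$, so its output is the solution of
\begin{equation}\label{eq:mavr}
H+\gamma QHP=Y.
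\end{equation}
Constrained MAVR adds the condition $\|H\|_\Fro=\tau$. Its output satisfies $\gamma QHP-\rho H=Y$ for a Lagrange multiplier $\rho$.

\subsection{Definitions}

Let $\|H\|_{\max}:=\max_{i,a}|H_{i,a}|$. The \emph{entrywise stability coefficient} is
\[ K(P,Q,\gamma):=\max\big\{\|H\|_{\max}\ \big|\ H\text{ solves \eqref{eq:mavr} and }\|Y\|_{\max}\le1\big\}. \]
By linearity, it is the best constant in $\|H-H'\|_{\max}\le K\|Y-Y'\|_{\max}$. It equals the largest absolute row sum of $(I+\gamma P\otimes Q)^{-1}$, so the maximum is attained by labels in $\{-1,1\}$. The all-one matrix is mapped to itself, and the Frobenius bound says that every row of the inverse has Euclidean norm at most $1$. Thus $1\le K\le\sqrt{nc}$. If $P$ is diagonal, the columns decouple and $K=1$.

We call $P$ \emph{diagonally dominant} if $P_{aa}\ge\sum_{b\ne a}|P_{ab}|$ for all $a$. The off-diagonal entries may have either sign. Four of the six matrices in the serendipitous experiments of \citet{niu14}, namely $P_1$, $P_2$, $P_3$ and $P_5$, have this property. It does not pass to $P\otimes Q$, so the argument of Section~2 no longer applies.

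\section{Stability of Approximate Volume Regularization}

We reduce the upper bound on $K$ to a question about heat flow on the labels, and then state matching upper and lower bounds.

\subsection{Model}

Let $A=(\gamma P)^{-1}$. Eq.~\eqref{eq:mavr} is the Sylvester equation $QH+HA=YA$, whose solution is
\[ H=\int_0^\infty e^{-sQ}\,Y\,Ae^{-sA}\dd s. \]
The absolute row sums of $e^{-sQ}$ are at most $1$, and therefore
\begin{equation}\label{eq:length}
K(P,Q,\gamma)\le\max_a\int_0^\infty\|Ae^{-sA}e_a\|_1\dd s.
\end{equation}
The integral is the $\ell_1$ length of the curve $s\mapsto e^{-sA}e_a$, and it does not involve the data.

This curve is generated by $P^{-1}$, while diagonal dominance is a property of $P$. The Bessel functions $J_\nu$ connect the two, as they do in the study of inverse generators of semigroups \citep{gomilko07}. We use the following standard facts \citep{watson44}. For $s,\lambda>0$,
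\begin{equation}\label{eq:laplace}
\int_0^\infty J_0(2\sqrt{st})\,e^{-\lambda t}\dd t=\lambda^{-1}e^{-s/\lambda}.
\end{equation}
Moreover, $J_0'=-J_1$ and $(z^\nu J_\nu)'=z^\nu J_{\nu-1}$, and $|J_\nu(z)|\lesssim z^{-1/2}$ for $z>0$ and $\nu=0,1,2$. Finally, $J_0(z)=\sqrt{2/(\pi z)}\cos(z-\pi/4)+O(z^{-3/2})$ as $z\to\infty$.

\subsection{Heat flow}

The function $J_0$ decays slowly, so we shall have to integrate by parts twice. The next theorem controls the resulting second derivative.

\begin{theorem}[Heat kernel inequality]\label{thm:heat}
For every graph Laplacian $L$ on $N$ vertices and every vertex $o$, the heat kernel $p_t=e^{-tL}e_o$ satisfies
\[ \int_0^\infty t\,\|p_t''\|_1\dd t\le28\,(1+\log N). \]
\end{theorem}

No assumption is made on the degrees, the weights or the spectral gap. Since $p_t'=-\int_t^\infty p_s''\dd s$, the $\ell_1$ length of the heat flow obeys the same bound.

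The proof charges the motion of $p_t$ to the growth of its entropy. This idea has been used for first differences of random walks \citep{erschler10,benjamini15} and for electrical flows \citep{gurel26}. Two more steps are needed here. One is an estimate for the second derivative. The other removes the dependence on the weights: entropy controls a small motion only through a square root, and square roots cannot be summed over arbitrarily many time scales. We therefore use entropy only on the vertices where $\psi_j<1/2$, and a Hardy inequality on the others.

\subsection{Theoretical analyses}

Our main result is the following.

\begin{theorem}[Diagonally dominant $P$]\label{thm:dd}
Let $n\ge c\ge2$ and $\kappa\ge200$. Take the supremum over all $\gamma>0$, all graph Laplacians $Q$ of order $n$, and all diagonally dominant positive-definite $P$ of order $c$ with condition number at most $\kappa$. Then
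\[ \sup K(P,Q,\gamma)\asymp(\log c)^{3/4}\big(\log\min\{c,\kappa\}\big)^{1/4}. \]
The upper bound holds for every $n$, and for every $Q$ in Eq.~\eqref{eq:mavr}, symmetric or not, such that the absolute row sums of $e^{-sQ}$ are at most $1$ for all $s\ge0$.
\end{theorem}

So the worst case is $\Theta(\log^{3/4}c)$ for fixed $\kappa\ge200$, and $\Theta(\log c)$ if the condition number is unrestricted.

The theorem also holds for normalized Laplacians $I-D^{-1/2}WD^{-1/2}$, provided that $Y$ and $H$ are measured by $\|D^{-1/2}\,\cdot\,\|_{\max}$. For the upper bound, $D^{-1/2}H$ solves \eqref{eq:mavr} with $Q=I-D^{-1}W$ and labels $D^{-1/2}Y$. For the lower bound, add self-loops to make all degrees equal.

Without diagonal dominance, the dependence on $c$ becomes polynomial.

\begin{theorem}[Arbitrary $P$]\label{thm:pd}
Let $c\ge3$ and $n,\kappa\ge200$, and put $M=\min\{c,\log n,\log\kappa\}$. Take the supremum over all $\gamma>0$, all graph Laplacians $Q$ of order $n$, and all positive-definite $P$ of order $c$ with condition number at most $\kappa$. Then
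\[ \sup K(P,Q,\gamma)\asymp\sqrt{cM}. \]
If $Y$ ranges only over multi-class label matrices, the supremum of $\|H\|_{\max}$ in Eq.~\eqref{eq:mavr} is $\asymp\sqrt M$.
\end{theorem}

These bounds also matter when all labels are hard. Consider bounded label noise \citep{massart06}: a matrix $Y^\circ\in\{-1,1\}^{n\times c}$ is turned into $Y$ by flipping its entries independently, each with its own probability, which is at most $\eta$. The next theorem shows that, for large $K$, a prediction with unit margin tolerates a noise rate of order $1/K$ and in general no more.

\begin{theorem}[Label noise]\label{thm:noise}
Let $Q$ be a graph Laplacian, let $K=K(P,Q,\gamma)$, and let $H^\circ$ and $H$ solve Eq.~\eqref{eq:mavr} for $Y^\circ$ and $Y$.
\begin{enumerate}
\item If $\eta\le1/(4K)$ and $|H^\circ_{i,a}|\ge1$, then $H_{i,a}$ has the sign of $H^\circ_{i,a}$ with probability at least $1-16\eta$.
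\item Let $Y^\circ=H^\circ$ be the all-one matrix and $\eta=2/(K+1)$. There are flip probabilities and a position $(i,a)$ such that $H_{i,a}<0$ with probability at least $1-4\eta$.
\end{enumerate}
\end{theorem}

Finally, we turn to constrained MAVR. For a graph Laplacian $Q$, the assumption in the stability theorem of \citet{niu14} says that the multipliers are at most $-C_{\gamma,\tau}$ for some $C_{\gamma,\tau}>0$. Their bound then has an entrywise counterpart. Put $\bar K=\sup_{\gamma>0}K(P,Q,\gamma)$, which obeys the upper bounds of Theorems~\ref{thm:dd} and~\ref{thm:pd} under their respective hypotheses.

\begin{theorem}[Constrained MAVR]\label{thm:con}
Let $Q$ be a graph Laplacian. Let $(H,\rho)$ and $(H',\rho')$ be optimal for $Y$ and $Y'$, and assume $\rho,\rho'\le-C_{\gamma,\tau}$. Then
\[ \|H-H'\|_{\max}\le\frac{\bar K\|Y-Y'\|_{\max}}{C_{\gamma,\tau}}
+\frac{\bar K^2|\rho-\rho'|\min\{\|Y\|_{\max},\|Y'\|_{\max}\}}{C_{\gamma,\tau}^2}. \]
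For every $\gamma$, there are $\tau$ and sign matrices $Y\ne Y'$ with $\rho=\rho'=-1$ and $\|H-H'\|_{\max}=K(P,Q,\gamma)\|Y-Y'\|_{\max}$.
\end{theorem}

Hence the factor $\bar K$ in the first term cannot be reduced. We do not claim that the second term is sharp.

\section{Examples}

This section gives the constructions behind the lower bounds.

\subsection{Serendipitous learning}\label{sec:star}

In the first example, a class that is never observed receives an arbitrarily large response.

Let $2\le d\le c-1$. The data graph is a star with center $o$ and groups of leaves $B_1,\ldots,B_d$. The group $B_r$ has $13^r$ leaves, each joined to $o$ with weight $169^{-r}$. A leaf of weight $w$ has $\psi_j(\mu)=\mu w/(1+\mu w)$. At $\mu_r=169^r$, the group $B_r$ contributes $13^r/2$ to $\Psi$. The center and the earlier groups together contribute at most $13^r/12$, and so do the later groups. Therefore
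\begin{equation}\label{eq:star}
\sum_{j\in B_r}u_j(\mu_r)\ge3/4.
\end{equation}

Choose orthonormal $s_1,\ldots,s_d\in\bR^c$ orthogonal to $e_1$, and put
\[ \phi_r=s_r-\frac1d\sum_{k=1}^ds_k+\frac{e_1}{\sqrt d}. \]
These vectors are orthonormal, $e_1=d^{-1/2}\sum_r\phi_r$, and $\phi_r^\top s_k$ equals $1-1/d$ for $k=r$ and $-1/d$ otherwise. Let $P$ have eigenvalue $\mu_r$ on $\phi_r$ and eigenvalue $\mu_1$ on the orthogonal complement of all the $\phi_r$. Its condition number is $169^{d-1}$.

Let $\gamma=1$ and $\alpha>0$. Give each point of $B_r$ the label vector $\alpha s_r$, and leave $o$ unlabeled. Since $H\phi_r=(I+\mu_rQ)^{-1}Y\phi_r$, Eq.~\eqref{eq:star} gives
\begin{equation}\label{eq:starlb}
H_{o,1}=\frac1{\sqrt d}\sum_{r=1}^d(H\phi_r)_o\ge\alpha\sqrt d\left(\frac34-\frac1d\right)\ge\frac{\alpha\sqrt d}4.
\end{equation}
With $\alpha=1$ and $s_r=e_{r+1}$, this is a serendipitous problem in which the unobserved class $1$ has response at least $\sqrt d/4$.

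\subsection{Multi-label learning}\label{sec:tree}

In the second example, the labels form a hierarchy and $P$ is diagonally dominant.

Let $k\ge4$ and $d\ge20$ be integers, and put $\ell=kd$ and $r_x=e^{-x/d}$. Take the complete $16$-ary tree with root $o$ and levels $0,\ldots,\ell$. Give every edge between levels $x$ and $x+1$ the weight $r_x/16$. Let $P$ be the Laplacian of this tree, with $r_\ell$ added to the diagonal entry of each leaf.

Let $P_0$ be the same matrix with every $r_x$ replaced by $1$. Its diagonal entries lie in $[1,17/16]$, and the adjacency matrix of the tree has norm at most $2\sqrt{16}=8$. So the spectrum of $P_0$ lies in $[1/2,25/16]$. Since $e^{-k}P_0\preceq P\preceq P_0$, the condition number of $P$ is at most $25e^k/8$.

The data graph consists of two copies of the tree, with each leaf joined to its copy by an edge of weight $r_\ell/2$. Its Laplacian $Q$ maps $(f,-f)$ to $(Pf,-Pf)$. Giving opposite labels to the two copies shows that
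\begin{equation}\label{eq:double}
K(P,Q,\gamma)\ge K(P,P,\gamma),
\end{equation}
where the right-hand side is the largest absolute row sum of $(I+\gamma P\otimes P)^{-1}$. In the appendix we prove that, for all $d$ above an absolute constant and a suitable $\gamma$,
\begin{equation}\label{eq:treelb}
K(P,P,\gamma)\gtrsim k\,d^{3/4}.
\end{equation}

Here is an informal explanation of the exponent. Heat drifts away from the root, so the level acts as a clock with relative precision $d^{-1/2}$. In terms of two such clocks $s$ and $t$, the operator $I+\gamma P\otimes P$ resembles the wave operator $1+\gamma\partial_s\partial_t$. Its fundamental solution is proportional to $J_0(z)$, where $z=2\sqrt{st/\gamma}$. The clocks resolve the oscillations up to $z\approx\sqrt d$. Each of the $k$ time scales thus contributes about $\int_0^{\sqrt d}|J_0(z)|\,z\dd z\approx d^{3/4}$.

\section{Conclusions}

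We determined how far the stability of unconstrained MAVR on graphs extends from the Frobenius norm to single entries. For diagonally dominant $P$ and $n\ge c$, the worst-case loss is of order $\log c$, and it is still of order $\log^{3/4}c$ when the condition number is at most $200$. For general $P$ it is polynomial in $c$. We have not determined the sharp order for multi-class labels with diagonally dominant $P$, nor that of the multiplier term for constrained MAVR.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:heat}}

We may assume that the graph is connected and $N\ge2$, so that $p_t>0$ for $t>0$. Products, quotients and logarithms of vectors are entrywise. We write $p_t(U)$ for the mass of a set $U$, and we omit the time index when a vertex index is shown.

For a nonnegative vector $m$, let
\[ \Gamma_m(g):=\sum_{i<j}W_{ij}(m_i+m_j)(g_i-g_j)^2. \]
Expanding each edge term gives $\Gamma_m(g)=2\cE(mg,g)-\cE(m,g^2)$. Hence, if $g'=Lg$ and $m'=-Lm-\delta$ as functions of a time $s$, then
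\begin{equation}\label{eq:interp}
\frac{\mathrm d}{\mathrm ds}\langle m,g^2\rangle=\Gamma_m(g)-\langle\delta,g^2\rangle.
\end{equation}
For $\delta=0$ this is the usual semigroup interpolation \citep{bakry14}. The entropy $\Ent(t):=-\langle p_t,\log p_t\rangle$ increases from $0$ to $\log N$. Since the logarithmic mean is at most the arithmetic mean,
\begin{equation}\label{eq:ent}
\Ent'=\cE(p,\log p)\ge2\sum_{i<j}W_{ij}\frac{(p_i-p_j)^2}{p_i+p_j}.
\end{equation}
By Fubini's theorem, for every $b>1$,
\begin{equation}\label{eq:budget}
\int_0^\infty\big(\Ent(t)-\Ent(t/b)\big)\frac{\mathrm dt}t=\log b\cdot\log N.
\end{equation}

\paragraph{Step 1: The first derivative.}
Put $v=p'$, $q=v/p$, $m=pq^2$, and let $F(t)$ be the sum of the entries of $m_t$. Fix $t>0$ and a vector $f$, and let $g_s=e^{-(t-s)L}f$ for $s\in[t/2,t]$. Eq.~\eqref{eq:interp}, applied with $p$ in place of $m$, gives
\begin{equation}\label{eq:var}
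\int_{t/2}^t\Gamma_p(g)\dd s\le\langle p_t,f^2\rangle.
\end{equation}
For every such $s$ we have $\langle f,p_t'\rangle=-\cE(g_s,p_s)$. By the Cauchy--Schwarz inequality and \eqref{eq:ent}, $|\cE(g,p)|\le\sqrt{\Gamma_p(g)\Ent'/2}$. Integrating over $s$ yields
\[ \frac t2\,|\langle f,p_t'\rangle|\le\sqrt{\langle p_t,f^2\rangle\big(\Ent(t)-\Ent(t/2)\big)/2}. \]
Take $f=q_t$, and note that $\|p_t'\|_1^2\le F(t)$ because $p_t$ has mass $1$. We obtain
\begin{equation}\label{eq:fisher}
t^2\|p_t'\|_1^2\le t^2F(t)\le2\big(\Ent(t)-\Ent(t/2)\big).
\end{equation}

\paragraph{Step 2: The second derivative.}
Let $\Delta(t)=\Ent(t)-\Ent(t/4)$. We claim that every vertex set $U$ satisfies
\begin{equation}\label{eq:second}
\sum_{j\in U}t^2|p_t''(j)|\le6\Delta(t)+p_t(U).
\end{equation}
We have $m'=2qv'-q^2p'$, $v'=-Lv$ and $p'=-Lp$. Substitution gives
\[ m'=-Lm-\delta,\qquad \delta_i=\sum_jW_{ij}\,p_j(q_i-q_j)^2\ge0. \]
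In particular, $F'=-\sum_i\delta_i=-\Gamma_p(q)$.

Let $f$ be the sign of $p_t''$ on $U$ and zero elsewhere, and define $g_s$ as in Step~1. All entries of $g_s$ lie in $[-1,1]$. Using \eqref{eq:interp} for the second bound, we get
\begin{equation}\label{eq:carleson}
\int_{t/2}^t\Gamma_p(q)\dd s\le F(t/2),\qquad
\int_{t/2}^t\Gamma_m(g)\dd s\le F(t)+\int_{t/2}^t\sum_i\delta_i\dd s=F(t/2).
\end{equation}
On each edge,
\[ v_i-v_j=\frac{v_i+v_j}{p_i+p_j}(p_i-p_j)+\frac{2p_ip_j}{p_i+p_j}(q_i-q_j). \]
The first coefficient is at most $\sqrt{(m_i+m_j)/(p_i+p_j)}$ in absolute value, and the second is at most $(p_i+p_j)/2$. Thus the Cauchy--Schwarz inequality and \eqref{eq:ent} give
\[ |\cE(g,v)|\le\sqrt{\Gamma_m(g)\Ent'/2}+\tfrac12\sqrt{\Gamma_p(q)\Gamma_p(g)}. \]
Now $\langle f,p_t''\rangle=-\cE(g_s,v_s)$ for all $s\in[t/2,t]$. Integrating, and using \eqref{eq:var} and \eqref{eq:carleson},
\[ \frac t2\langle f,p_t''\rangle\le\sqrt{F(t/2)}\left(\sqrt{\Delta(t)/2}+\tfrac12\sqrt{p_t(U)}\right). \]
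By \eqref{eq:fisher}, $F(t/2)\le8\Delta(t)/t^2$. Hence $t^2\langle f,p_t''\rangle\le4\Delta(t)+2\sqrt{2\Delta(t)p_t(U)}$, which implies \eqref{eq:second}.

\paragraph{Step 3: Vertices where $\psi_j$ is small.}
For $j\ne o$, define $\theta_j$ by $\psi_j(\theta_j)=1/2$, and put $\theta_o=0$. Let $S_t=\{j\mid\theta_j\le t\}$, and let $U_t$ be its complement. By \eqref{eq:pu}, for $j\ne o$,
\[ \int_0^{\theta_j}u_j(\mu)\frac{\mathrm d\mu}\mu
=\int_0^\infty e^{-t/\theta_j}p_t(j)\frac{\mathrm dt}t
\ge\frac1e\int_0^{\theta_j}p_t(j)\frac{\mathrm dt}t. \]
For $\mu\le\theta_j$ we have $u_j=\psi_j/\Psi\le2\psi_j(1-\psi_j)/\Psi$. Summing over $j$ and using \eqref{eq:Psi},
\[ \int_0^\infty p_t(U_t)\frac{\mathrm dt}t\le2e\int_0^\infty\frac{\Psi'}{\Psi}\dd\mu=2e\log N. \]
Together with \eqref{eq:second} and \eqref{eq:budget}, this shows
\begin{equation}\label{eq:far}
\int_0^\infty\sum_{j\in U_t}t|p_t''(j)|\dd t\le(6\log4+2e)\log N\le14\log N.
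\end{equation}

\paragraph{Step 4: A Hardy inequality.}
Let $g$ be any vector with $g_o=0$. We use the classical ground-state argument with $\phi=1-\psi(\mu)$. This vector vanishes at $o$, is positive elsewhere, and satisfies $(L\phi)_j=\psi_j/\mu$ for $j\ne o$. With the convention $g_o^2/\phi_o=0$, every edge satisfies
\[ (\phi_i-\phi_j)(g_i^2/\phi_i-g_j^2/\phi_j)\le(g_i-g_j)^2. \]
Consequently,
\[ \cE(g,g)\ge\cE(\phi,g^2/\phi)=\sum_{j\ne o}\frac{\psi_j\,g_j^2}{\mu(1-\psi_j)}\ge\frac1\mu\sum_{j\in S_\mu}g_j^2. \]
Since $\theta_j^{-1/2}=t^{-1/2}+\frac12\int_{\theta_j}^t\mu^{-3/2}\dd\mu$, it follows that
\[ \sum_{j\in S_t\setminus\{o\}}\sqrt{t/\theta_j}\;g_j^2\le2t\,\cE(g,g). \]
Let $n_t=|S_t|$. Applying $|g_j|\le(bg_j^2+1/b)/2$ with $b=n_t\sqrt{t/\theta_j}$ gives
\begin{equation}\label{eq:hardy}
\sum_{j\in S_t}|g_j|\le n_t\,t\,\cE(g,g)+\frac1{2n_t}\sum_{j\in S_t}\sqrt{\theta_j/t}.
\end{equation}

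\paragraph{Step 5: Vertices where $\psi_j$ is large.}
Let $a(t)=p_t(o)=\int e^{-t\lambda}\nu(\mathrm d\lambda)$, where $\nu$ is the spectral measure of $L$ at $e_o$. Apply \eqref{eq:hardy} to $g_j=t^2(p_t''(j)-a''(t))$. Since $x^4e^{-x}\le5$ for $x\ge0$,
\[ \cE(g,g)=\int t^4\lambda^5e^{-2t\lambda}\nu(\mathrm d\lambda)\le5|a'(t)|. \]
Also $a''\ge0$. Hence
\[ \sum_{j\in S_t}t|p_t''(j)|\le\sum_{j\in S_t}\left(t\,a''(t)+5|a'(t)|+\frac{\sqrt{\theta_j}}{2n_t\,t^{3/2}}\right). \]
When we integrate over $t$, the term with index $j$ is present for $t\ge\theta_j$. For every $\theta\ge0$,
\[ \int\frac{\nu(\mathrm d\lambda)}{1+\theta\lambda}=u_o(\theta)=\frac1{\Psi(\theta)}\le\frac2{n_\theta}. \]
The inequalities $(1+x)e^{-x}\le\frac32(1+x)^{-1}$ and $e^{-x}\le(1+x)^{-1}$ therefore give
\[ \int_\theta^\infty t\,a''(t)\dd t\le\frac3{n_\theta},\qquad \int_\theta^\infty|a'(t)|\dd t\le\frac2{n_\theta}. \]
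The third term integrates to at most $1/n_{\theta_j}$, because $n_t$ is nondecreasing. Finally, the $r$-th smallest of the numbers $\theta_j$ has $n_{\theta_j}\ge r$. Thus
\[ \int_0^\infty\sum_{j\in S_t}t|p_t''(j)|\dd t\le\sum_j\frac{3+10+1}{n_{\theta_j}}\le14(1+\log N). \]
Adding \eqref{eq:far} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dd}: the upper bound}

Fix a label $a$, let $x(t)=e^{-tP}e_a$, and put
\[ I_1=\int_0^\infty\|x'(t)\|_1\dd t,\qquad I_2=\int_0^\infty t\|x''(t)\|_1\dd t. \]
We have $1\le I_1\le I_2$, since $x$ and $x'$ vanish at infinity. These two quantities and the integral in \eqref{eq:length} do not change if $P$ or $\gamma$ is rescaled. So we assume that $\gamma=1$ and that the spectrum of $P$ lies in $[1,\kappa]$.

\paragraph{Step 1: The bound on $I_2$.}
We use the double cover of \citet{gremban96}, which has vertices $b^+$ and $b^-$ for every label $b$. For $b\ne b'$, put weight $|P_{bb'}|$ on the two edges between their copies of equal sign if $P_{bb'}<0$, and of opposite sign if $P_{bb'}>0$. Join $b^+$ to $b^-$ with weight $(P_{bb}-\sum_{b'\ne b}|P_{bb'}|)/2\ge0$. The Laplacian $L$ of this graph satisfies $\Pi L=P\Pi$, where $\Pi(f^+,f^-)=f^+-f^-$. Hence $x(t)=\Pi p_t$ for the heat kernel started at $a^+$. The map $\Pi$ does not increase $\ell_1$ norms, so Theorem~\ref{thm:heat} gives
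\[ I_1\le I_2\lesssim\log c. \]

\paragraph{Step 2: A second bound on $I_1$.}
Let $\Lambda=\log(2c)>1$, and split the time axis at $\Lambda/\kappa$ and $\Lambda$.

The matrix $B=I-P/\kappa$ has absolute column sums at most $1$, because $P$ is diagonally dominant and $P_{bb}\le\kappa$. Also $e^{-tP}=\sum_{j\ge0}\Pr(X=j)B^j$, where $X$ is Poisson with mean $\kappa t$. Differentiating the Poisson weights gives $\|x'(t)\|_1\le\bE|X-\kappa t|/t\le\sqrt{\kappa/t}$. So the first interval contributes at most $2\sqrt\Lambda$.

On the second interval, the Cauchy--Schwarz inequality, \eqref{eq:fisher} and \eqref{eq:budget} give
\[ \int_{\Lambda/\kappa}^\Lambda\|p_t'\|_1\dd t\le\left(\log\kappa\int_0^\infty t^2\|p_t'\|_1^2\frac{\mathrm dt}t\right)^{1/2}\le\sqrt{2\Lambda\log\kappa}. \]

On the third interval, $\|x'(t)\|_1\le\sqrt c\,\max_{\lambda\ge1}\lambda e^{-t\lambda}=\sqrt c\,e^{-t}$, which contributes at most $1$. Combining the three parts with Step~1,
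\[ I_1\lesssim\sqrt{\log c\cdot\log\min\{c,\kappa\}}. \]

\paragraph{Step 3: From $P$ to $P^{-1}$.}
Put $\Phi_\nu=(t/s)^{\nu/2}J_\nu(2\sqrt{st})$ and $\omega=st$. The Bessel facts in Section~4.1 give $\partial_t\Phi_\nu=\Phi_{\nu-1}$ and
\[ |\Phi_1|\lesssim t\,\omega^{-3/4},\qquad |\Phi_2|\lesssim t^2\omega^{-5/4}. \]
By \eqref{eq:laplace} and an integration by parts,
\[ Ae^{-sA}e_a=\int_0^\infty\Phi_0\,x\dd t=-\int_0^\infty\Phi_1\,x'\dd t. \]
There are no boundary terms, since $\Phi_1$ vanishes at $t=0$ and $x$ decays exponentially. Fix $R>0$. Let $\chi(\omega)$ equal $1$ on $[0,R]$, equal $0$ on $[2R,\infty)$, and be linear in between. Integrating the part with the factor $1-\chi$ by parts once more,
\[ Ae^{-sA}e_a=\int_0^\infty\Big(-\chi\,\Phi_1x'+(1-\chi)\,\Phi_2x''-s\,\chi'(\omega)\,\Phi_2x'\Big)\dd t. \]
Take $\ell_1$ norms and integrate over $s$ first, using $\mathrm ds=\mathrm d\omega/t$. This gives
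\begin{align*}
\int_0^\infty\|Ae^{-sA}e_a\|_1\dd s
&\lesssim I_1\int_0^{2R}\omega^{-3/4}\dd\omega+I_2\int_R^\infty\omega^{-5/4}\dd\omega+\frac{I_1}R\int_R^{2R}\omega^{-1/4}\dd\omega\\
&\lesssim R^{1/4}I_1+R^{-1/4}I_2.
\end{align*}
With $R=(I_2/I_1)^2$, the right-hand side is $2\sqrt{I_1I_2}$. Steps 1 and 2 and Eq.~\eqref{eq:length} now give the upper bound. The only property of $Q$ that we used is the bound on the row sums of $e^{-sQ}$. It forces the eigenvalues of $Q$ to have nonnegative real parts, so \eqref{eq:mavr} has a unique solution in this generality. \qed

\subsection{Proof of Theorem~\ref{thm:dd}: the lower bound}

Let $P$ be the matrix of Section~\ref{sec:tree}. We first prove \eqref{eq:treelb}.

\paragraph{Step 1: The level chain.}
Let $\pi_t(x)$ be the mass of $e^{-tP}e_o$ on level $x$. It is the probability that a birth--death chain started at $0$ is at $x$ at time $t$. The chain moves from $x$ to $x+1$ at rate $r_x$, and from $x\ge1$ to $x-1$ at rate $r_{x-1}/16\le r_x/4$. It is killed on reaching $\ell+1$. It visits every level almost surely, so
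\[ G_x:=\int_0^\infty\pi_t(x)\dd t\ge\frac4{5r_x}. \]
Let $T_x$ be a random variable with density $\pi_t(x)/G_x$.

Start the chain at $x$. Let $\xi_x$ be the time at which it first reaches $x+1$, and let $\zeta_x\ge\xi_x$ be the time of its last departure from $x$. Each jump goes up with probability at least $4/5$. So each jump multiplies the expectation of $2^{-\text{level}}$, taken as zero after killing, by at most $4/5$. Hence the chain is at $x$ after $j$ jumps with probability at most $(4/5)^j$.

Condition on a sequence of levels whose last visit to $x$ occurs after $j$ jumps. Then $\zeta_x$ is a sum of $j+1$ exponential variables with means at most $e^{j/d}/r_x$. Since $d\ge20$,
\begin{equation}\label{eq:zeta}
\bE\zeta_x^3\le6r_x^{-3}\sum_{j\ge0}(j+1)^3\left(\tfrac45e^{3/d}\right)^j\lesssim r_x^{-3}.
\end{equation}

A first-step analysis gives $r_0\bE\xi_0=1$ and $r_x\bE\xi_x=1+r_{x-1}\bE\xi_{x-1}/16$. Thus $r_x\bE\xi_x$ is increasing in $x$ and lies in $[1,16/15]$. Put $t_x=\sum_{i<x}\bE\xi_i$. For $d\le x<\ell$, we obtain
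\begin{equation}\label{eq:times}
t_x\ge\frac d{e\,r_x},\qquad G_x\ge\frac34(t_{x+1}-t_x),\qquad t_\ell\ge e^{k-1}t_d.
\end{equation}
The first and the third inequality follow by keeping only the last $d$ terms of $t_x$ and $t_\ell$.

\paragraph{Step 2: Concentration of $T_x$.}
By the strong Markov property, $T_x$ has the law of $\xi_0+\cdots+\xi_{x-1}+\sigma_x$ with independent terms. Here the density of $\sigma_x$ at $t$ is $1/G_x$ times the probability that the chain started at $x$ is at $x$ at time $t$. By \eqref{eq:zeta},
\[ \bE\sigma_x^2\le\frac{\bE\zeta_x^3}{3G_x}\lesssim r_x^{-2},\qquad
\sum_{i<x}\operatorname{Var}\xi_i\lesssim\sum_{i<x}r_i^{-2}\le d\,r_x^{-2}. \]
Also $t_{x+1}-t_x\lesssim1/r_x$. With the first inequality in \eqref{eq:times}, this gives
\begin{equation}\label{eq:conc}
\bE(T_x/s-1)^2\lesssim1/d\qquad\text{for }d\le x<\ell\text{ and }s\in[t_x,t_{x+1}].
\end{equation}

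\paragraph{Step 3: The oscillating kernel.}
Eq.~\eqref{eq:laplace}, applied to each pair of eigenvalues, gives
\[ (I+\gamma P\otimes P)^{-1}=\frac1\gamma\int_0^\infty\!\!\int_0^\infty J_0\big(2\sqrt{st/\gamma}\big)\,e^{-sP}\otimes e^{-tP}\dd s\dd t. \]
Consider the row indexed by $(o,o)$. The sum of its entries over the pairs of vertices on levels $x$ and $y$ is
\[ k_{xy}=\gamma^{-1}G_xG_y\,\bE J_0(Z),\qquad Z=2\sqrt{T_xT_y'/\gamma}, \]
where $T_y'$ is an independent copy of $T_y$. Clearly $K(P,P,\gamma)\ge\sum_{x,y}|k_{xy}|$.

Let $d\le x,y<\ell$. Let $(s,t)$ lie in the cell $[t_x,t_{x+1}]\times[t_y,t_{y+1}]$, and suppose that $z=2\sqrt{st/\gamma}\ge1$. Put $\varepsilon=\max\{|T_x/s-1|,|T_y'/t-1|\}$, so that $\bE\varepsilon^2\lesssim1/d$ by \eqref{eq:conc}. If $\varepsilon\le1/2$, then $|Z-z|\le\varepsilon z$, and the bound on $J_0'=-J_1$ gives $|J_0(Z)-J_0(z)|\lesssim\varepsilon\sqrt z$. The event $\varepsilon>1/2$ has probability $\lesssim1/d$, and $J_0$ is bounded. Hence there is an absolute constant $C_1$ such that
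\begin{equation}\label{eq:approx}
|\bE J_0(Z)|\ge|J_0(z)|-C_1\sqrt{z/d}.
\end{equation}

Let $z_0\ge1$, and choose $\gamma$ so that $2\sqrt{t_dt_\ell/\gamma}=z_0$. The region
\[ 4t_d\le s\le t_\ell,\qquad t_dt_\ell/s\le t\le4t_dt_\ell/s \]
lies in $[t_d,t_\ell]^2$, so it is covered by the cells. For each $s$ in it, $z$ runs over $[z_0,2z_0]$, and $\gamma^{-1}\mathrm dt=z\dd z/(2s)$. By \eqref{eq:times}, $G_xG_y$ is at least $9/16$ times the area of the cell. Integrating \eqref{eq:approx} over the region therefore yields
\[ K(P,P,\gamma)\ge\frac9{32}\,\log\frac{t_\ell}{4t_d}\int_{z_0}^{2z_0}\Big(|J_0(z)|-C_1\sqrt{z/d}\Big)z\dd z. \]
The logarithm is at least $k-1-\log4\ge k/3$. By the asymptotics of $J_0$, there is an absolute constant $C_2>0$ with $\int_{z_0}^{2z_0}|J_0(z)|z\dd z\ge C_2z_0^{3/2}$ for all $z_0\ge1$. The subtracted term integrates to at most $2C_1z_0^{5/2}/\sqrt d$.

Take $z_0=C_2\sqrt d/(4C_1)$. This is at least $1$ whenever $d\ge d_0$, for an absolute integer $d_0\ge20$. The integral is then at least $C_2z_0^{3/2}/2\gtrsim d^{3/4}$, which proves \eqref{eq:treelb}.

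\paragraph{Step 4: The parameters.}
Let $\ell_0=\lfloor\log_{16}c\rfloor-1$. If $\ell_0<4d_0$, then $c$ is bounded and $K\ge1$ suffices. Otherwise take
\[ k=\min\big\{\lfloor\log(8\kappa/25)\rfloor,\ \lfloor\ell_0/d_0\rfloor\big\}\ge4,\qquad d=\lfloor\ell_0/k\rfloor\ge d_0. \]
The condition number of $P$ is at most $\kappa$, and the doubled tree has at most $16^{\ell_0+1}\le c\le n$ vertices. Pad $P$ with a diagonal block whose entries equal one of its eigenvalues, and pad the data graph with isolated vertices. This preserves the hypotheses and does not decrease $K$. By \eqref{eq:double} and \eqref{eq:treelb},
\[ K\gtrsim kd^{3/4}\asymp\ell_0^{3/4}k^{1/4}\asymp(\log c)^{3/4}\big(\log\min\{c,\kappa\}\big)^{1/4}, \]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:pd}}

Fix a position $(o,a)$. Let $\mu_1\le\cdots\le\mu_c$ be the eigenvalues of $\gamma P$, with orthonormal eigenvectors $\phi_r$, and put $\beta_r=\phi_r^\top e_a$. If $y_j^\top$ is the $j$-th row of $Y$, then
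\[ H_{o,a}=\sum_jy_j^\top\sum_r\beta_r\,u_j(\mu_r)\,\phi_r. \]
Let $u_j^*=\max_ru_j(\mu_r)$. Since $\sum_j\sum_r\beta_r^2u_j(\mu_r)=1$, the Cauchy--Schwarz inequality gives
\[ |H_{o,a}|\le\max_i\|y_i\|_2\sum_j\Big(u_j^*\sum_r\beta_r^2u_j(\mu_r)\Big)^{1/2}
\le\max_i\|y_i\|_2\Big(\sum_ju_j^*\Big)^{1/2}. \]
Clearly $\sum_ju_j^*\le c$. On the component of $o$ we also have $u_j'\le\psi_j'/\Psi$, where the right-hand side is nonnegative. Hence
\[ \sum_ju_j^*\le1+\int_{\mu_1}^{\mu_c}\frac{\Psi'}\Psi\dd\mu\le1+\log\min\{n,\kappa\}, \]
by $1\le\Psi\le n$ and \eqref{eq:Psi}. (The bound by $1+\log n$ also follows from the classical maximal ergodic inequality.) Thus $|H_{o,a}|\lesssim\sqrt M\max_i\|y_i\|_2$, which proves both upper bounds.

For the lower bounds, let $c'$ be the largest power of two not exceeding $c-1$. Let $d$ be the largest integer with $d\le c'$, $\sum_{r=0}^d13^r\le n$ and $169^{d-1}\le\kappa$. Then $d\ge2$ and $d\asymp M$. Use the star of Section~\ref{sec:star}, padded with isolated vertices. With $\alpha=1$ and $s_r=e_{r+1}$, Eq.~\eqref{eq:starlb} gives the multi-class bound. For the bound on $K$, let $\alpha=\sqrt{c'}$, and let $\alpha s_1,\ldots,\alpha s_d$ be distinct rows of a Hadamard matrix of order $c'$, placed in the coordinates $2,\ldots,c'+1$. Then $\|Y\|_{\max}=1$, and \eqref{eq:starlb} gives $K\ge\sqrt{c'd}/4$. \qed

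\subsection{Proof of Theorem~\ref{thm:noise}}

The response $H_{i,a}$ is a linear combination of the entries of $Y$. Its coefficients have $\ell_1$ norm at most $K$ and $\ell_2$ norm at most $1$. Hence $|\bE H_{i,a}-H^\circ_{i,a}|\le2\eta K$ and $\operatorname{Var}H_{i,a}\le4\eta$. In the first case the bias is at most $1/2$, and Chebyshev's inequality gives the claim.

In the second case, choose a position whose coefficients have $\ell_1$ norm $K$. They sum to $1$, so the positive ones sum to $(K+1)/2$. Flip the entries with positive coefficients with probability $\eta$, and no others. Then $\bE H_{i,a}=1-\eta(K+1)=-1$, and Chebyshev's inequality gives $\Pr(H_{i,a}\ge0)\le4\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:con}}

Let $R=(\gamma P\otimes Q-\rho I)^{-1}=|\rho|^{-1}(I+\gamma|\rho|^{-1}P\otimes Q)^{-1}$, and define $R'$ from $\rho'$ in the same way. Both have absolute row sums at most $\bar K/C_{\gamma,\tau}$. Write $h,h',y,y'$ for the vectorized matrices. As in \citet{niu14}, the resolvent identity gives
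\[ h-h'=R(y-y')+(\rho-\rho')RR'y'. \]
Taking maximum norms, and then exchanging the two solutions, proves the inequality.

For the last claim, let the sign matrix $Y$ attain $K(P,Q,\gamma)$, and let $H$ solve \eqref{eq:mavr}. Put $\tau=\|H\|_\Fro$ and $Y'=-Y$. The unique unconstrained minimizers $H$ and $-H$ are feasible, so they are the constrained minimizers, with $\rho=\rho'=-1$. Finally, $\|H-H'\|_{\max}=2K(P,Q,\gamma)$ and $\|Y-Y'\|_{\max}=2$. \qed

\end{document}
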